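# SUCCESSIVE LINEARIZATION CAN NEED EXPONENTIALLY MANY LINEAR PROGRAMS FOR COMPLEMENTARITY PROBLEMS NEAR THE IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian observed that the solutions of a linear complementarity problem are the feasible zeros of the concave function $f(x)=\sum_i\min\{x_i,(Mx+q)_i\}$. Repeated linearization of $f$ gives a sequence of linear programs. It is shown that for every $\varepsilon>0$ this sequence can have length $2^{cn}$, $c=c(\varepsilon)>0$, for a symmetric $n$-by-$n$ matrix $M$ with nonpositive off-diagonal elements and all eigenvalues within $\varepsilon$ of 1. The first program minimizes the sum of the components of $x$ and $Mx+q$, and the bound holds for every later choice of supergradients. For the same class and start, with any fixed positive rational weight at ties, deciding whether the method ends at a solution is PSPACE-complete. We also characterize the matrices for which every local minimum of $f$ is a solution for every $q$. They include all the matrices used in the lower bounds.

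## 1. INTRODUCTION

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem asks for an $x$ such that

$$x\in S=\{x \mid x\ge0,\ w=Mx+q\ge 0\},\qquad x^Tw=0. \tag{1}$$

Mangasarian [9] showed that every solvable problem (1) is solved by a linear program

$$\text{minimize } p^Tx \text{ subject to } x\in S. \tag{2}$$

He gave $p$ explicitly for several classes of matrices, but his general conditions on $p$ are bilinear. Lemma 1 of [9] suggests a way to search for $p$. It identifies the solutions of (1) with the zeros on $S$ of the concave function

$$f(x)=\sum_{i=1}^n\min\{x_i,w_i\}.$$

For $s\in[0,1]^n$, with $e$ the vector of ones, put

$$f_s(x)=(e-s)^Tx+s^Tw,\qquad p(s)=e-s+M^Ts,$$

$$\Sigma(x)=\{s\in[0,1]^n\mid s_i=1\text{ if }w_i<x_i,\ \ s_i=0\text{ if }w_i>x_i\}.$$

Then $f_s(x)\ge f(x)$, with equality for $s\in\Sigma(x)$. The vectors $p(s)$, $s\in\Sigma(x)$, are the supergradients of $f$ at $x$. An index with $x_i=w_i$ is called a *tie*.

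**Successive linearization.** Given $x^k$, choose $s\in\Sigma(x^k)$. Stop if $x^k$ solves (2) with $p=p(s)$. Otherwise let $x^{k+1}$ be a vertex solution of that program. The *neutral start* takes for $x^0$ a vertex solution of (2) with $p=p(e/2)$.

Mangasarian proved that this method terminates, not necessarily at a solution [10], and applied it to absolute value equations [11]. Zamani and Hladík [16] gave a modification that solves such equations under a regularity condition corresponding to $P$-matrices. A related method for games is in [3]. We know of no earlier superpolynomial lower bound for the method on problem (1).

Remark 1 of [9] attributes the difficulty of minimizing $f$ to local minima that are not global. Our aim is to show that successive linearization can be exponentially slow when there are no such minima, when (2) with $p=e$ already solves (1), and when $M$ is arbitrarily close to the identity. Every vertex of $S$ that is not a solution has a tie, so the choice of $s$ cannot be avoided. Our bound holds for all choices.

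Exponential examples for pivoting methods are classical [4,13]. On Minkowski matrices, which are the ones used here, every simple principal pivoting rule takes only linearly many steps [6]. Two of our ingredients are adapted from symmetric threshold networks: a counter of the kind introduced by Goles and Olivos [7], and Orponen's use of a counter to drive a computation [14]. The new part is the embedding of such networks in (1). A PSPACE-completeness result of the same type for the simplex method is in [5].

Section 2 characterizes the absence of false local minima (Theorem 1) and constructs the counter. Section 3 proves the lower bound (Theorem 2). Section 4 treats PSPACE-completeness (Theorem 3), the start at the origin, and cases in which one program suffices. Section 5 gives small examples.

We write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. The unit vectors are $e_i$, and matrix norms are operator norms. The class $K$ of Minkowski matrices consists of the matrices with nonpositive off-diagonal elements whose eigenvalues have positive real parts. For a fixed binary vector $z'$, the Hamming distance $\operatorname{dist}(z,z')$ is regarded as an affine function of $z$.

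## 2. PRELIMINARIES

For $J\subseteq\{1,\dots,n\}$ put $(\xi_i,\xi_i')=(w_i,x_i)$ if $i\in J$, and $(\xi_i,\xi'_i)=(x_i,w_i)$ otherwise. The map $x\mapsto\xi$ is bijective exactly when $M_{JJ}$ is nonsingular. In that case $\xi'=M^J\xi+q^J$, where $M^J$ is a principal pivot transform of $M$ and $q\mapsto q^J$ is a linear bijection. Consider the following condition.

> (C) All principal minors of $M$ are nonzero, and in every $M^J$ each row with a negative diagonal element is nonpositive.

By the standard rules of principal pivoting [1], (C) is inherited by principal submatrices and principal pivot transforms. Its sign requirement was introduced by Murthy, Parthasarathy and Sriparna [12] in their study of Lipschitzian matrices. The next lemma is close to their results.

**Lemma 1** Let $M$ satisfy (C). If $S\neq\emptyset$, then

$$q^J_j\ge0\quad\text{whenever}\quad M^J_{jj}<0. \tag{3}$$

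If (3) holds, then (1) has a solution.

**Proof** The first statement follows from row $j$ of $\xi'=M^J\xi+q^J$. In particular the convex cone $\mathcal A$ of vectors $q$ satisfying (3) contains the nonnegative orthant.

Let $\mathcal C$ be the union of the closed cones $\{q\mid q^J\ge0\}$. Problem (1) is solvable for $q\in\mathcal C$. Remove from the interior of $\mathcal A$ all subspaces $\{q\mid q^J_j=q^J_l=0\}$, $j\ne l$. They have codimension two, so the remaining set $U$ is connected and dense in $\mathcal A$. It also meets $\mathcal C$.

Let $q\in U$ and $q^J\ge0$. At most one component $q^J_j$ vanishes. If one does, then $M^J_{jj}>0$, because $q$ is interior to $\mathcal A$. Pivoting on $j$ replaces $q^J_j$ by $-q^J_j/M^J_{jj}$ and keeps the other components positive nearby. Thus one or two cones cover a neighborhood of $q$. Hence $\mathcal C\cap U$ is both open and closed in $U$, and $\mathcal A\subseteq\mathcal C$. $\square$

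**Theorem 1** The matrix $M$ satisfies (C) if and only if, for every $q$, every local minimizer of $f$ on $S$ solves (1).

**Proof** Suppose (C) fails. Any pair $\bar x,\bar w\ge0$ is feasible for $q=\bar w-M\bar x$, so we may prescribe $\bar\xi,\bar\xi'\ge0$ freely.

If $M_{JJ}$ is singular, then $a^T\xi$ is constant for some $a\neq0$. Scale $a$ so that its largest component is $a_i=1$. Take $\bar\xi=e_i$ and $\bar\xi'=2e$. At nearby feasible points,

$$f=e^T\xi\ge a^T\xi=1=f(\bar x).$$

Otherwise some $M^J$ has a row $a^T$, say row $j$, with $a_j<0$ and with largest component $a_i>0$. Take $\bar\xi=e_i$ and $\bar\xi'=2(e-e_j)$. Then $\xi'_j=a^T\xi-a_i$, and at nearby feasible points,

$$f\ge\sum_{l\ne j}\xi_l\ge a^T\xi/a_i\ge1=f(\bar x).$$

In both cases $\bar x$ is a local minimizer that does not solve (1).

Conversely, let (C) hold, and let $\bar x\in S$ with $f(\bar x)>0$. After a principal pivot we may assume that $\bar x\le\bar w$. Put $L=\{i\mid\bar w_i=0\}$. Condition (3) holds for $(M,q)$, and hence for $(M_{LL},q_L)$. By Lemma 1 the latter problem has a solution. Extend it by zeros to a vector $\hat x$, taking $\hat x=0$ if $L$ is empty.

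At $(1-\tau)\bar x+\tau\hat x$, the pairs indexed by $L$ are nonnegative and complementary. For $i\notin L$ and small $\tau>0$ we have $x_i=(1-\tau)\bar x_i$ and $w_i>0$. This point is therefore feasible, and $f\le(1-\tau)f(\bar x)$ there. $\square$

**Remark 1** All $P$-matrices, and thus all matrices in $K$, satisfy (C), since their pivot transforms have positive diagonals. The corresponding criterion for Kuhn–Tucker points of $x^Tw$ is row sufficiency [2].

Under (C), every feasible nonsolution $x$ has arbitrarily close feasible points $x'$ with $f(x')<f(x)$. A binary $s\in\Sigma(x')\subseteq\Sigma(x)$ then gives a strict decrease, and no $s$ can do so twice. Suitable choices therefore reach a solution from any feasible point within $2^n$ programs.

We turn to the counter. A *threshold function* on $R^d$ is a function

$$F(z)=\sum_{h=1}^{\ell}g_h(z)_+,$$

where each $g_h$ is affine with integer coefficients and a constant term in $\mathbb Z+\frac12$. It is differentiable at binary points. For binary $z,z'$ we write $z\to z'$ if $\nabla F(z)_j>0$ whenever $z'_j=1$, and $\nabla F(z)_j<0$ whenever $z'_j=0$. We allow an integer linear term in $F$, since up to a constant it is a term $g_h$ that is positive on the whole unit cube.

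**Lemma 2** For each $m\ge1$ there is a threshold function $F_m$ of $\zeta=(u_1,v_1,\dots,u_m,v_m)$, with $3m+1$ terms and $O(m\log m)$-bit coefficients, that has an orbit of distinct points

$$0=\zeta^0\to\zeta^1\to\dots\to\zeta^{2^{m+1}-2}=e.$$

On this orbit $\pi(\zeta)=\sum_j(u_j-v_j)$ equals $k \bmod 2$. Moreover $v_m=1$ exactly when $k\ge2^m$, and $\zeta^{2^m}=(0,\dots,0,1,1)$.

**Proof** We use induction, starting from the one-point orbit in dimension zero, and prove also that $e\to e$. Let $F_{m-1}$ have $D=2m-2$ variables $\zeta$, and put $\sigma=e^T\zeta$. Let $W$ be 2 plus the sum of the absolute values of its linear coefficients. Define

$$\begin{aligned}F_m(\zeta,u,v)={}&F_{m-1}(\zeta)-u-v+\big(\sigma-D+(D+2)u+\tfrac12\big)_+\\&+\big(-W\sigma+(WD+1)u+2v-\tfrac12\big)_+\\&+\big((W-1)\sigma+(WD+1)(v-1)+\tfrac12\big)_+ .\end{aligned}$$

While $u=v=0$ and $\zeta\ne e$, the three new brackets are negative, and the old orbit is followed. At $(e,0,0)$ only the first bracket is positive, and the successor is $(e,1,0)$. There the first two are positive, and the successor is $(0,1,1)$.

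When $u=v=1$ all three brackets are positive. Their gradients in $\zeta$ cancel, and the derivatives of $F_m$ in $u$ and $v$ are positive. The old orbit is therefore followed again. This gives all the assertions about the orbit. The coefficients grow by a factor $O(m)$ at level $m$. $\square$

## 3. PRINCIPAL RESULTS

**Theorem 2** For every $\varepsilon\in(0,1)$ there is a $c>0$ such that, for all large $n$, there are rational $M\in K$ and $q$ of order $n$, with $O(n\log n)$-bit entries, having the following properties.

(a) $M$ is symmetric and $\|M-I\|_2<\varepsilon$.

(b) From the neutral start, successive linearization generates the same points $x^0,\dots,x^{T+1}$ for all choices of supergradients, and $T\ge2^{cn}$. Each point is the unique solution of its linear program, and $x^{T+1}$ solves (1).

(c) $f(x^k)\ge(1-\varepsilon)f(x^0)>0$ for $k\le T$.

The same holds with (a) replaced by: $M$ is lower triangular and $\|M-I\|_\infty<\varepsilon$.

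The iterates will follow the counter on the vertices of a cube. The difficulty is to keep them there, because a feasible descent direction toward the solution always exists. We use the fact that a linearization charges for exchanging the zero and the positive member of a complementary pair. Pairs called *lifts* make this exchange in turn, and their net charge slightly outweighs the cost of keeping the cube variables large. These variables are then pressed against one of two *stops*. The stop that is tied at one iterate is not the one needed at the next, which makes the choice of supergradient harmless.

**The construction.** Fix an integer $r\ge\max\{4,2/\varepsilon\}$, take $m$ with $2^m\ge r+2$, and put

$$\kappa=\frac1{4r},\qquad\gamma=1+\kappa,\qquad N=2^m,\qquad T=N+r.$$

Let $F$ be a threshold function on $R^d$ with an orbit $z^0\to\dots\to z^T$ whose first $2m$ coordinates are $\zeta^0,\dots,\zeta^T$. For Theorem 2 we take $F=F_m$. Let $A$ have the rows $\nabla g_h^T$. By adding one term that is negative on the whole cube, we arrange that

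$$(A^Te)_j\ge1\ \text{ if }z^0_j=1,\qquad (A^Te)_j\le-1\ \text{ if }z^0_j=0. \tag{4}$$

This does not change the orbit. From now on $\ell$ counts this term as well.

Table 1 defines $r+5$ *types*. Type $i$ has weights $\alpha_i,\beta_i>0$ and, except for the ballast, an affine function $o_i(z)$. The ballast is needed only for the first program, and its $o_i$ is regarded as positive everywhere.

**TABLE 1**

| Type | $\alpha_i$ | $\beta_i$ | $o_i$ |
|---|---|---|---|
| even stop | $\frac12$ | $\frac12-2\kappa$ | $-\pi$ |
| odd stop | $\frac12$ | $\frac12-2\kappa$ | $\pi-1$ |
| even lift | $r\gamma$ | $(r+1)\gamma$ | $\frac12-\pi-v_m$ |
| odd lift | $r\gamma$ | $(r+1)\gamma$ | $\pi-v_m-\frac12$ |
| final lift $j$, $1\le j\le r$ | $j\gamma$ | $j\gamma$ | $\frac12-\operatorname{dist}(\zeta,\zeta^{T-j})$ |
| ballast | $\omega$ | $\omega$ | positive |

Here

$$\omega=\sum_{i:\,o_i(z^0)<0}\beta_i-r\gamma-2>0. \tag{5}$$

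At $z^k$, the stop with the parity of $k$ has $o_i=0$, and the other stop has $o_i<0$. For $k<T$ exactly one lift has $o_i>0$, and we call it *active*. No lift is active at $z^T$. Inactive lifts have $o_i<0$, and no lift is active at two consecutive times. Counting the weight of an absent lift as zero, we have

$$\beta_{\text{active at }k}-\alpha_{\text{active at }k+1}=\gamma,\qquad 0\le k<T. \tag{6}$$

The variables of (1) are $x=(t,y)$, where $t=(t^+,t^-,t^0)\in R^{d+d+\ell}$. The components of $t$ are divided into $d+\ell$ *blocks*: the pairs $\{t_j^+,t_j^-\}$ and the singletons $\{t^0_h\}$. A binary vector $z$ is represented by $t(z)=(z,e-z,e)$.

Each affine function $g(z)$ has an affine extension $\hat g(t^+,t^-)$ with nonnegative coefficients, a nonpositive constant term, and $\hat g(z,e-z)=g(z)$. To obtain one, replace $z_j$ by $t_j^+$ or $1-t^-_j$ according to the sign of its coefficient, and add a nonnegative multiple of $t^+_1+t^-_1-1$ if necessary.

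Let $G\ge0$ be the coefficient matrix of the $\hat g_h$. Let $\Lambda\geq 1$ be the sum of the absolute values of all coefficients and constants of the $\hat g_h$ and $\hat o_i$. Put

$$\Omega=\sum_i(\alpha_i+\beta_i),\qquad R=\left\lceil\frac{\Omega^2}{\kappa^2}\right\rceil,\qquad\eta=\frac{\kappa}{4\Lambda},\qquad\delta=\frac{\eta}{8(d+\ell)\Omega^2\Lambda}.$$

For each type $i$ and block $B$ define

$$\lambda_{iB}(t)=\sum_{j\in B}t_j-1+\delta\,\hat o_i(t),$$

except that $\lambda_{iB}(t)=\sum_{j\in B}t_j+1$ for the ballast. The vector $y$ has $R$ components $y_{iB\nu}$ for each pair $(i,B)$. Their complementary variables are

$$w_{iB\nu}=\frac{\beta_i}{\alpha_i}\,y_{iB\nu}-\frac{\beta_i}{R}\,\lambda_{iB}(t). \tag{7}$$

Write (7) as $w_y=Hy-Ct+q_y$, where $H$ is diagonal and $C\ge0$. Let $y^*$ equal $2\omega/R$ in the ballast components and zero elsewhere. The variables complementary to $t$ are

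$$\begin{aligned}w_j&=t_j+1-\theta\eta(G^Tt^0)_j-\theta\big(C^T(y-y^*)\big)_j&&\text{for components of }t^\pm,\\ w_h&=t_h^0-\eta\,\hat g_h(t)-\theta\big(C^T(y-y^*)\big)_h&&\text{for components of }t^0.\end{aligned} \tag{8}$$

Equations (7) and (8) define $M$ and $q$. The matrix is symmetric if $\theta=1$ and lower triangular if $\theta=0$. We treat both cases together.

For given $t$, the least $y$ with $y\geq 0$ and $w_y\ge0$ is

$$y_{iB\nu}(t)=\frac{\alpha_i}R\lambda_{iB}(t)_+,\qquad\text{and then}\qquad w_{iB\nu}=\frac{\beta_i}R\lambda_{iB}(t)_-. \tag{9}$$

Put $x(z)=(t(z),y(t(z)))$.

**Lemma 3** We have $M\in K$ and $\|M-I\|_2<\varepsilon$. If $\theta=0$, then also $\|M-I\|_\infty<\varepsilon$. For binary $z$, the point $x(z)$ is feasible and

$$(1-\kappa)(d+\ell)\le f(x(z))\le d+\ell.$$

Every $s\in\Sigma(x(z))$ has the following components:

- $0$ on $t^\pm$;
- $1$ on $t^0_h$ if $g_h(z)>0$, and $0$ otherwise;
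- $1$ on $y_{iB\nu}$ if $o_i(z)>0$, and $0$ if $o_i(z)<0$.

**Proof** From the definitions,

$$\|H-I\|_2\le4\kappa,\qquad \eta\|G\|_2\le\kappa/4,\qquad\|C\|_1\le2\Omega,\qquad\|C\|_\infty\le3\Omega/R.$$

Hence $\|C\|_2^2\le\|C\|_1\|C\|_\infty\le6\kappa^2$, and $\|M-I\|_2<7\kappa<\varepsilon$. For $\theta=0$, every absolute row sum of $M-I$ is at most $5\kappa$. The off-diagonal elements of $M$ are nonpositive, so $M\in K$.

At $t(z)$ we have $\lambda_{iB}=\delta o_i(z)$, except for the ballast, where $\lambda_{iB}=2$. By (9) the pairs indexed by $y$ are complementary and have the stated weights. Also $0\le y-y^*\le(\Omega\delta\Lambda/R)e$, so

$$0\le C^T(y-y^*)\le(\eta/4)e.$$

By (8), $w_j>t_j$ on $t^\pm$. Since $\frac12\le|g_h(z)|\le\Lambda$, we have $w_h\ge1-\kappa$, and $w_h-t_h^0$ has the sign of $-g_h(z)$. The remaining assertions follow. $\square$

For any $s\in[0,1]^n$, let $s_t$ and $s_0$ be its parts on $t$ and $t^0$. Let $\sigma_{iB}$ be the mean of its $R$ components on $y_{iB\nu}$.

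**Lemma 4** Let $s\in[0,1]^n$ and let $z'$ be binary. Suppose that

$$(A^Ts_0)_j\ge\tfrac12\ \text{ if }z'_j=1,\qquad(A^Ts_0)_j\le-\tfrac12\ \text{ if }z'_j=0, \tag{10}$$

and that for every block $B$,

$$\begin{aligned}D_B^+&:=1+\sum_{o_i(z')\ge0}\alpha_i(1-\sigma_{iB})-\sum_{o_i(z')<0}\beta_i\sigma_{iB}\ \ge\ \kappa,\\ D_B^-&:=1+\sum_{o_i(z')>0}\alpha_i(1-\sigma_{iB})-\sum_{o_i(z')\le0}\beta_i\sigma_{iB}\ \le\ -\kappa.\end{aligned} \tag{11}$$

Then $x(z')$ is the unique solution of (2) with $p=p(s)$.

**Proof** Relax (2) by dropping the nonnegativity of the variables $w_j,w_h$ in (8). Since $x(z')\in S$, it suffices to show that $x(z')$ is the unique solution of the relaxed program.

Every component of $y$ has cost at least $1-4\kappa-3\Omega/R>0$. For fixed $t\geq 0$, the unique best $y$ is therefore (9). Substitution in $f_s$ gives the convex function

$$\psi(t)=\text{const}+\bar p^Tt+\sum_{i,B}\Big[\alpha_i(1-\sigma_{iB}-\rho_{iB})\lambda_{iB}(t)_++\beta_i\sigma_{iB}\lambda_{iB}(t)_-\Big]. \tag{12}$$

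Here $\rho_{iB}=\theta(Cs_t)_{iB\nu}$ does not depend on $\nu$, and

$$0\le\rho_{iB}\le3\Omega/R,\qquad 3\Omega^2/R\le\kappa/4,\qquad 1-\kappa/4\le\bar p_j\le1. \tag{13}$$

On $t^\pm$ we have $\bar p=e-\eta G^Ts_0$. Thus the coefficient of $t^-_j$ exceeds that of $t^+_j$ by $\eta(A^Ts_0)_j$.

Consider a small displacement $\Delta$ with $t(z')+\Delta\ge0$, and put $\Delta_B=\sum_{j\in B}\Delta_j$. Replacing the increment of each $\lambda_{iB}$ by $\Delta_B$ changes (12) by at most

$$(d+\ell)\Omega\delta\Lambda\|\Delta\|_1\le(\eta/8)\|\Delta\|_1.$$

After this replacement the increment separates into blocks.

In block $B$, let $j$ be the member at which $t(z')$ equals one. If there is another member $j'$, then $\Delta_{j'}\ge0$, and $\bar p_{j'}-\bar p_j\ge\eta/2$ by (10). The linear part of the increment is

$$\bar p_j\Delta_B+(\bar p_{j'}-\bar p_j)\Delta_{j'}.$$

The first of these terms, together with the increments of the brackets of block $B$, is a positively homogeneous function of $\Delta_B$. By (13), its right and left slopes are within $\kappa/2$ of $D_B^+$ and $D_B^-$. The block therefore contributes at least

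$$\frac\kappa2|\Delta_B|+\frac\eta2\Delta_{j'}\ \ge\ \frac\eta4\sum_{l\in B}|\Delta_l|,$$

where terms with $j'$ are omitted for a singleton.

Altogether $\psi$ increases by at least $(\eta/8)\|\Delta\|_1$. By convexity, $t(z')$ is its unique minimizer on $t\ge0$. $\square$

**Proof of Theorem 2** We show that $x^k=x(z^k)$ for $0\le k\le T$.

*The first program.* Take $s=e/2$ and $z'=z^0$. Condition (10) follows from (4). By (5),

$$D_B^+=\tfrac14,\qquad D_B^-=\kappa-\tfrac14.$$

Since $\kappa\le1/16$, Lemma 4 gives $x^0=x(z^0)$.

*The step from $k$ to $k+1$, for $k<T$.* Let $s\in\Sigma(x(z^k))$ be arbitrary, and take $z'=z^{k+1}$. By Lemma 3, $A^Ts_0=\nabla F(z^k)$. This is an integer vector, so (10) holds.

The ballast and the lift active at time $k$ have $\sigma_{iB}=1$. The stop with the parity of $k$ has some $\sigma_{iB}=\sigma\in[0,1]$, which may depend on $B$. All other types have $\sigma_{iB}=0$. By (6),

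$$D_B^+=1-\gamma+\tfrac12-(\tfrac12-2\kappa)\sigma\ge\kappa,\qquad D_B^-=1-\gamma-(\tfrac12-2\kappa)\sigma\le-\kappa.$$

Thus the unique solution is $x(z^{k+1})$. It differs from $x(z^k)$, so the method does not stop.

*The last step.* Let $s\in\Sigma(x(z^T))$. Formulas (12) and (13) hold for every $s$. Now only the ballast and one stop can have $\sigma_{iB}>0$, and the ballast has $\lambda_{iB}>0$ for all $t\ge0$. As functions of $\lambda_{iB}$, the brackets of that stop have slopes at least $-\frac12$. The brackets of any other type $i$ have slopes at least $-3\alpha_i\Omega/R$.

Each $\lambda_{iB}$ is nondecreasing in $t_j$, and $\sum_B\partial\lambda_{iB}/\partial t_j\le1+\kappa$. Hence $\psi$ increases in every $t_j$ at a rate of at least

$$1-\kappa/4-(1+\kappa)(\tfrac12+\kappa/4)>0.$$

The unique solution of the relaxed program is therefore $(0,y(0))$. At this point $y\le y^*$ and $\hat g_h(0)\le0$, so the variables in (8) are nonnegative. The point is feasible, and it is complementary by (9). It is thus $x^{T+1}$, and it solves (1).

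Lemma 3 gives (a), its triangular variant, and (c). Finally $d=2m$ and $\ell=3m+2$, while $r$ and $R$ depend only on $\varepsilon$. The order of $M$ is

$$2d+\ell+(r+5)R(d+\ell)=O(m),$$

whereas $T>2^m$. The entries have $O(m\log m)$ bits. Intermediate orders are obtained by adding independent pairs $w_i=x_i+1$. $\square$

**Remark 2** The lower bound survives all sufficiently small perturbations of $M$ and $q$, so it is not an effect of degeneracy. If a linear program has nonempty bounded primal and dual solution sets, then nearby programs are solvable and their solutions are close to those sets [15]. Our programs have unique solutions, and their dual solution sets are bounded because $M\in K$ makes $S$ strictly feasible. The sets $\Sigma(x^k)$ are compact, and small changes of $x^k$ and of the data can only shrink them. By induction the perturbed iterates stay close to $x^0,\dots,x^T$.

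## 4. EXTENSIONS AND SPECIAL CASES

Suppose now that the method uses a fixed weight $s_i=\tau$ at all ties, for example $\tau=\frac12$, and a fixed polynomial-time algorithm for finding optimal vertices. It may then stop at a nonsolution.

**Theorem 3** Fix $\varepsilon\in(0,1)$ and a rational $\tau\in(0,1]$. For rational data with $M\in K$ symmetric and $\|M-I\|_2<\varepsilon$, it is PSPACE-complete to decide whether this method, from the neutral start, ends at the solution of (1).

**Proof** The method can be run in polynomial space.

For hardness, fix a deterministic Turing machine that decides a PSPACE-complete language in polynomial space. We may assume that it clears its tape and parks its head before halting, and that halting configurations are their own successors. For a given input, encode configurations cell by cell as binary vectors of polynomial length $L$. Each bit of the successor map $\Phi$ is a disjunction of boundedly many conjunctions of literals. Let $a^0$ be the initial configuration and take $m\ge L$. Then $\Phi^N(a^0)$ is one of two known vectors, $a^{\rm acc}$ or $a^{\rm rej}$.

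We use the variables $z=(\zeta,a,b)$, where $a,b\in R^L$. Let $U$ be the total number of conjunctions. For each conjunction in $\Phi_i$, let the affine function $\chi$ count its false literals, and form the two terms

$$\big(\tfrac12-\chi(a)+2b_i-3\pi\big)_+,\qquad\big(\tfrac12-\chi(b)+2a_i-3(1-\pi)\big)_+ .$$

To the sum of all these terms add

$$\big((UL+1)(1-\pi)-Ue^Ta-\tfrac12\big)_++\big((UL+1)\pi-Ue^Tb-\tfrac12\big)_+-e^Ta-e^Tb.$$

Suppose $\pi=0$ and $b=0$. The positive brackets are then the first bracket of each conjunction satisfied by $a$, and the first bracket of the last display. The derivative in each $a_i$ is at most $-1$. The derivative in $b_i$ is $-1$ plus twice the number of satisfied conjunctions of $\Phi_i$. Thus $(a,0)$ is followed by $(0,\Phi(a))$. Symmetrically, when $\pi=1$, the pair $(0,b)$ is followed by $(\Phi(b),0)$.

Add an odd multiple of $F_m(\zeta)$ large enough to determine the signs of the derivatives in $\zeta$ along the counter's orbit. Starting from $z^0=(0,a^0,0)$, the counter and the machine now run together. Put $z^*=(\zeta^N,a^{\rm rej},0)$. Up to time $T$, the orbit meets $z^*$ if and only if the machine rejects, and then it does so at time $N$.

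Finally add the term $(\frac12-W\operatorname{dist}(z,z^*))_+$, with the integer $W$ so large that $z^*\to z^*$. This term vanishes near every other binary point.

Apply the construction of Section 3 with $\theta=1$ and one further type,

$$\alpha_i=\beta_i=2/\tau,\qquad o_i(z)=-\operatorname{dist}(z,z^*),$$

which is counted in (5). Table 1 requires only the known counter states $\zeta^N,\dots,\zeta^{T-1}$, so the construction takes polynomial time. Lemmas 3 and 4 hold with the same proofs.

If the machine accepts, the new type has $o_i<0$ throughout. The proof of Theorem 2 applies, and the method ends at the solution.

If the machine rejects, the same proof brings the method to $x(z^*)$, since on arrival the new type only increases $D_B^+$. Now apply Lemma 4 with $z'=z^*$ and the weights chosen at $x(z^*)$. Types with $o_i>0$ have $\sigma_{iB}=1$, types with $o_i<0$ have $\sigma_{iB}=0$, and the new type has $\sigma_{iB}=\tau$. Hence $D_B^+\ge1$ and $D_B^-\le-1$. The method stops at $x(z^*)$, where $f>0$. $\square$

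The next result shows two respects in which Theorem 2 cannot be strengthened. The norm cannot be the 1-norm, and within $K$ the start cannot be the origin.

**Proposition 1** The solution $x^*$ of (1) is the unique solution of (2) with $p=p(s)$ in each of the following cases.

(a) $\|M-I\|_1<\frac12$ and $s\in[0,1]^n$ is arbitrary.

(b) $M\in K$ and $s\in\Sigma(0)$.

**Proof** (a) Put $E=M-I$. The solution $x^*$ exists and is unique, because $x\mapsto(-Ex-q)_+$ is a contraction. Let $D$ be diagonal, with $D_{ii}=1$ if $w_i^*=0$ and $D_{ii}=0$ otherwise. For $x\in S$,

$$\xi=(I-D)x+Dw=(I+DE)(x-x^*)\ge0.$$

Thus $p^T(x-x^*)=a^T\xi$, where $(I+E^TD)a=e+E^Ts$. This equation gives

$$\|a-e\|_\infty\le\|E\|_1\big(1+\|a-e\|_\infty\big).$$

Hence $\|a-e\|_\infty<1$ and $a>0$, which proves the claim.

(b) For $M\in K$, the solution $x^*$ is the least element of $S$ [1]. If $s_i>0$, then $q_i\le0$, and this forces $w_i^*=0$. So $x^*$ minimizes every term of $f_s$. Any minimizer has $x_i=x_i^*$ where $s_i<1$, and $w_i=w_i^*$ where $s_i=1$. It equals $x^*$ because the principal submatrices of $M$ are nonsingular. $\square$

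An arbitrarily small departure from the sign pattern of $K$ removes the advantage of the origin.

**Corollary 1** For every $\varepsilon\in(0,1)$ there is a $c>0$ such that, for all large $n$, there is a problem (1) of order $n$ on which every run from $x^0=0$ takes at least $2^{cn}$ programs and ends at the solution. Its matrix is symmetric, satisfies $\|M-I\|_2<\varepsilon$, and belongs to the class that Theorem 4(c) of [9] solves by one program.

**Proof** Take $M,q,x^0$ from Theorem 2 and a binary $s^0\in\Sigma(x^0)$, and put $h=2s^0-e$. Add a variable $x_0$, and define

$$w_0=x_0+\mu h^Tx-\Gamma,\qquad w'=Mx+q+\mu hw_0.$$

The new matrix is symmetric and tends to $\operatorname{diag}(1,M)$ as $\mu\to0$. For small $\mu>0$ it satisfies the norm bound, and replacing its off-diagonal elements by their negative absolute values gives a matrix in $K$. This is the hypothesis of Theorem 4(c) of [9].

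Consider weights $(1,s)$, use $(w_0,x)$ as coordinates, and drop the constraint $x_0\ge0$. The basic dual solutions of the original programs are bounded uniformly in $s\in[0,1]^n$. For small $\mu$, weak duality therefore bounds the new objective below by $\min_Sf_s+w_0/2$. Its minimizers are exactly the points with $w_0=0$ and $x$ optimal for the original program.

Now take $\Gamma$ large. At the origin the only admissible weight vector is $(1,s^0)$. At every vertex of $S$, with $w_0=0$, we have $x_0=\Gamma-\mu h^Tx>0$. So the dropped constraint holds and the new index keeps the weight 1. The run reproduces $x^1,\dots,x^{T+1}$. $\square$

## 5. NUMERICAL EXAMPLES

**Example 1**

$$M=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad q=\begin{pmatrix}1\\0\end{pmatrix}.$$

This matrix is positive semidefinite and has nonpositive off-diagonal elements, so one program solves (1) [8]. It violates (C), being singular. At $x=(2,2)$ we have $w=(1,0)$, and $f=w_1+w_2=1$ at all nearby feasible points. This local minimum is not global, since $f(0)=0$.

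**Example 2**

$$M=\begin{pmatrix}10&-3\\-3&1\end{pmatrix},\qquad q=\begin{pmatrix}0\\3\end{pmatrix}.$$

Here $M\in K$. At the vertex $x=(1,0)$ we have $w=(10,0)$, so $s=(0,\sigma)$ and $p(s)=(1-3\sigma,1)$. The two edges at this vertex have directions $(-1,0)$ and $(1,3)$, along which the cost changes at the rates $3\sigma-1$ and $4-3\sigma$. The method stops for $\sigma\ge\frac13$ and moves directly to the solution $0$ for $\sigma<\frac13$. A single tied pair thus holds the iterate only for some supergradients. The alternating lifts and stops of Table 1 remove this dependence.
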